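# ON THE CRITERIA THAT ADMIT STATIONARY MAXIMIZING AND MINIMIZING POLICIES IN DISCRETE DYNAMIC PROGRAMMING WITH NO DISCOUNTING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Veinott [20], continuing the work of Howard [11] and Blackwell [1], showed how to find optimal policies for a Markovian decision problem with finitely many states and actions and no discounting. His method ranks stationary policies first by the long run average return, or gain, and then by a second term that separates policies of equal gain. He also proposed a criterion of a different appearance and found that it ranks stationary policies in the same way. The theory rests on one property of the gain: in every model some stationary policy makes it greatest, and some stationary policy makes it least. Howard and Matheson [12] later found stationary optimal policies for the growth rate of an exponential utility.

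Which other ways of valuing the long run have this property? A criterion might depend on the order in which incomes arrive, on their fluctuations, or on any other feature of their joint law. Gimbert [8] gave a sufficient condition for stationary maximizing policies to exist. Gimbert and Zielonka [9] showed that stationary maximizing and minimizing policies together yield stationary optimal strategies in stochastic games of perfect information. Bouyer et al. [2] expressed the property through closure conditions. These results do not say what the criteria are.

Explicit answers are known within special classes. Chatterjee, Doyen and Singh [3] treat weighted averages of incomes. Jonsson [13] derives Veinott's criterion from axioms on sequences of expected incomes. Marthe, Garivier and Vernade [17] treat the total return over a finite horizon, and Colcombet and Niwiński [4] treat deterministic games on infinite graphs. The closest result is that of Kozachinskiy [16]. He shows that a payoff which is continuous in the product topology and admits stationary optimal policies is a discounted sum, with discount factors that may depend on the outcomes. That continuity excludes every nonconstant payoff that depends only on the long run.

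In this paper we treat arbitrary functions of the long run law of a process with finitely many outcomes. We assume only that, in every finite model, stationary policies suffice both for maximizing and for minimizing.¹ The main result (Theorem 3 below) is that each nontrivial level of such a criterion is decided by the sign of a Howard–Matheson gain, for suitable weights on the outcomes and a risk parameter $\theta\in[-\infty,\infty]$, whenever that gain is not zero. No linearity, monotonicity, continuity or indifference to order is assumed. Conversely, each of these gains can be realized as a payoff on individual sequences that admits stationary maximizing and minimizing policies (Theorem 2).

We do not classify the ways of treating ties, that is, laws of zero gain. In two cases ties can be eliminated and the answer is exact. One is that of criteria continuous in the transition probabilities (Theorem 4). The other is that of criteria for real incomes that give the average on deterministic cycles and commute with adding a constant; these are precisely the Howard–Matheson gains of the income (Theorem 5). Theorem 6 extends the description, again up to ties, to all bounded Borel payoffs that admit stationary maximizing and minimizing policies.

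¹ In our models the outcome of a period is drawn jointly with the next state. For expected returns this is equivalent to the model of [20]. Our proofs use the added freedom.

**2. Review and extension of the results of Howard and Matheson.** Let $C$ be a finite set of outcomes, also called *letters*. A *model* has finitely many states and finitely many actions in each state. If action $a$ is taken in state $s$, then with probability $q(c,s'\mid s,a)$ the outcome is $c$ and the next state is $s'$.

A *policy* may randomize and may use the whole past. It is *stationary* if it always takes a fixed action $f(s)$ in state $s$. It has *finite memory* if it uses only the current state and a memory with finitely many values, which it updates, possibly at random, after each transition. A *chain* is a model with one action in each state. A finite memory policy turns a model into a chain on pairs of states and memory values.

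In a recurrent class of a chain, every word has almost surely a limiting frequency in the sequence of outcomes. These frequencies give the law of the outcomes when the class is started from its stationary distribution. We call this the *long run law* of the class, and denote the set of all long run laws by $\mathcal E$. Since the law can be read from frequencies, it is not affected by deleting an initial segment of the outcomes. A *basic class* of a model is a recurrent class of a stationary policy, regarded as a set of state–action pairs.

A *criterion* is a function $\Phi:\mathcal E\to[-\infty,\infty]$. We write $\Phi(R)$ for its value at the long run law of a class $R$. The criterion is *admissible* if, in every model, the long run law $P$ of every recurrent class of every finite memory policy satisfies

$$\min_R\Phi(R)\le\Phi(P)\le\max_R\Phi(R),\tag{1}$$

where $R$ ranges over the basic classes. A *goal* is a criterion with two possible values, *good* and *bad*, good being the greater. If $\Phi$ is admissible, then so is the goal $\{\Phi>g\}$ for every $g$.

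For a random variable $X$ with finitely many values put

$$K_\theta(X)=\theta^{-1}\log Ee^{\theta X},\qquad 0<|\theta|<\infty .$$

Let $K_0(X)=EX$, and let $K_\infty(X)$ and $K_{-\infty}(X)$ be the greatest and least values taken with positive probability. Then $K_\theta(X)$ is nondecreasing in $\theta$, and $K_{-\theta}(-X)=-K_\theta(X)$.

*Weights* are real numbers $w(c)$, $c\in C$. We also allow the weight $-\infty$ when $\theta>0$ and the weight $+\infty$ when $\theta<0$. The weight of a word is the sum of the weights of its letters. If $W_n$ is the weight of the first $n$ outcomes under $P\in\mathcal E$, the *$\theta$-gain* is

$$x_\theta(w,P)=\lim_{n\to\infty}n^{-1}K_\theta(W_n).$$

Thus $x_0$ is the ordinary gain. For an irreducible chain, $x_\infty$ and $x_{-\infty}$ are the greatest and least mean weights of a cycle. For the remaining $\theta$,

$$x_\theta=\theta^{-1}\log\rho(T),\qquad T_{ss'}=\sum_c q(c,s'\mid s)e^{\theta w(c)},\tag{2}$$

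where $\rho$ is the spectral radius. It is a standard consequence of (2) that $x_\theta\to x_\infty$ as $\theta\to\infty$ and, for finite weights, $x_\theta\to x_0$ as $\theta\to0$.

THEOREM 1 (Howard, Blackwell). *Suppose a real income is attached to each state–action pair. The policy improvement method yields a stationary policy whose vector $x^*$ of average returns is at least that of every stationary policy, and*

$$\sum_{c,s'}q(c,s'\mid s,a)x^*(s')\le x^*(s)\quad\text{for all } s,a.$$

See Theorem 5 and Section 4 of [20].

An *end component* is a nonempty set of state–action pairs that is closed under the transitions and strongly connected. Under any policy, the pairs used infinitely often almost surely form an end component [5]. Distinct maximal end components have no state in common.

Call a shift invariant law of a sequence $(s_n,a_n,c_n)$ *consistent* with a model if the conditional law of $(c_n,s_{n+1})$, given $s_n$, $a_n$ and the earlier terms, is $q(\cdot\mid s_n,a_n)$. The pairs of positive probability form a submodel, called the *support*. By shift invariance every transition in the support lies on a cycle, so the support is a disjoint union of end components. The spectral estimates in the next proof are familiar for matrices whose rows are chosen independently; see [12], [19].

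LEMMA 1. *Under a consistent law, every limit point of $n^{-1}K_\theta(W_n)$ lies between the least and the greatest $\theta$-gain of a basic class of the support.*

PROOF. Restrict the model to the support. Suppose first that $0<\theta<\infty$. Let $T_f$ be the matrix (2) for the stationary policy $f$, and let $T_f^\epsilon$ be obtained by adding $\epsilon>0$ to every entry. By Brouwer's theorem there is a probability vector $h$, necessarily positive, with $\max_fT_f^\epsilon h=\lambda h$. One $f$ attains the maximum in all rows, so $\lambda=\rho(T_f^\epsilon)$ for that $f$. Consistency gives

$$E[e^{\theta W_n}h(s_{n+1})]\le\lambda^nEh(s_1).$$

Taking $n$th roots and then letting $\epsilon\to0$, we get $\limsup_n(Ee^{\theta W_n})^{1/n}\le\max_f\rho(T_f)$.

Now use the minimum in place of the maximum and take a limit point as $\epsilon\to0$. This gives a probability vector $h$ and a number $\lambda\ge\min_f\rho(T_f)$ with $T_fh\ge\lambda h$ for all $f$. Hence $Ee^{\theta W_n}\ge\lambda^nEh(s_1)$. Here $Eh(s_1)>0$ because every state has positive probability.

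Each $T_f$ has the matrix of a basic class as a principal submatrix, so the asserted lower bound follows. For the upper bound, suppose $\rho(T_f)>0$, and choose a set $B$ of states on which $T_f$ is irreducible and has this spectral radius. Keep $f$ on $B$. In the rest of the maximal end component containing $B$, choose actions along shortest paths to $B$. Then $B$ lies in a basic class, whose matrix has spectral radius at least $\rho(T_f)$.

For $\theta=\infty$ the lower bound follows from $K_\infty\ge K_\theta$ on letting $\theta\to\infty$. The limit points are at most the greatest mean weight of a simple cycle in the support, and the preceding construction places that cycle in a basic class. Negative $\theta$ is handled by changing signs. Finally, the case $\theta=0$ follows from $K_{-\theta}\le K_0\le K_\theta$ on letting $\theta\downarrow0$. ∎

COROLLARY 1. *Every $\theta$-gain is admissible.*

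PROOF. A recurrent class of a finite memory policy, started from its stationary distribution, gives a consistent law. ∎

The $\theta$-gain is a nonlinear function of a law. Nevertheless it can be regarded as a payoff on individual sequences, to which ordinary expected utility applies.

THEOREM 2. *For each $\theta$ and $w$ there is a shift invariant Borel function $\varphi$ of the sequence of outcomes that almost surely equals the $\theta$-gain in every irreducible chain and has the following property. If $U$ is bounded and nondecreasing, then in every model one stationary policy maximizes $EU(\varphi)$, and one minimizes it, among all policies and from all initial states.*

PROOF. The limit points of the word frequencies of a sequence form a nonempty compact set of shift invariant laws. This set depends measurably on the sequence and is unchanged by a shift. Choose one of its members by a Borel selector ([14], Theorem 12.13), and let $\varphi=\limsup_n n^{-1}K_\theta(W_n)$, computed under that member. In an irreducible chain, $\varphi=x_\theta$ almost surely.

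For each maximal end component $D$, choose a basic class $R_D\subset D$ with the greatest value of $U(x_\theta)$, and call this value $u_D$. Consider any policy. By the strong law for bounded martingale differences, almost surely every limit point of the frequencies of finite strings of states, actions and outcomes is a consistent law. Its support consists of pairs used infinitely often. By compactness the selected law is the marginal of one such limit point. Lemma 1 therefore gives $U(\varphi)\le u_D$ almost surely, where $D$ is the component in which the process ends.

Attach the income $u_D$ to the pairs of $R_D$, and an income less than $\inf U$ to all other pairs. Let $f$ and $x^*$ be given by Theorem 1. Since $R_D$ can be reached with probability one from any state of $D$, we have $x^*\ge u_D$ on $D$. A recurrent class of $f$ lies in some $D$ and has average income at least $u_D$, so it must be $R_D$. Thus $EU(\varphi)=x^*(s_1)$ under $f$.

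Under any policy, $x^*(s_n)$ is a bounded supermartingale whose limit is at least $U(\varphi)$. Hence $EU(\varphi)\le x^*(s_1)$, and $f$ is a maximizing policy. For a minimizing policy, use $-U$ and the other bound of Lemma 1. ∎

**3. Determining the admissible goals.** In this section we fix an admissible goal for which some laws are good and some are bad. Interchanging "good" and "bad" gives another such goal. We shall first order the random finite words, then extract $\theta$ and $w$ from this order, and finally return to chains.

A *block* is the law of the word emitted by a chain, started from some distribution, until it first enters a specified set of states. Entry is required to occur with probability one, and the word may be empty. Mixtures of blocks are blocks. So is the product $\mu\nu$, the law of the concatenation of independent words, and so is the repetition of a block a geometric number of times. We identify a word with the block concentrated on it, and write $1$ for the empty word. A *finite block* is a law on finitely many nonempty words.

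Independent repetition of a block $\mu\ne1$ gives a long run law, and we call $\mu$ good or bad according as that law is. The blocks $\mu$ and $\mu^n$ have the same long run law. So do $\mu\nu$ and $\nu\mu$; we refer to this fact as *rotation*.

A *word chain* is like a chain, except that each of its finitely many transitions emits a nonempty word. If it has a single recurrent class, spelling out the words gives a long run law. Its *step* from a state is the finite block emitted in one transition from that state.

LEMMA 2. *A product of two good blocks is good. A word chain with a single recurrent class is good if all its steps are good. Both statements hold with "bad" in place of "good."*

PROOF. Given finitely many blocks other than $1$, form a model with a central state that has one action for each block. The action produces a word from that block, conditioned to be nonempty, and returns to the center. The other states have one action each. The long run laws of the basic classes are those of the given blocks.

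For a product, use the two actions in turn, skipping a turn with the probability that the corresponding block is empty. For a word chain, remember its current state, use the action for the step from that state, and draw the next state from its conditional law given the word produced. Both policies have finite memory, so (1) applies. ∎

Write $\mu\preceq\nu$ if $\nu\zeta$ is good whenever $\zeta\neq1$ is a block and $\mu\zeta$ is good. This relation is reflexive and transitive. Orders defined by continuations in this way are common in work on stationary strategies; compare [2], [16].

LEMMA 3. (a) *For any blocks $\mu,\nu$, either $\mu\preceq\nu$ or $\nu\preceq\mu$.*

(b) *If $\mu\preceq\nu$, then for all blocks $\alpha,\gamma,\kappa$ and $0<\epsilon\le1$,*

$$(1-\epsilon)\kappa+\epsilon\,\alpha\mu\gamma\ \preceq\ (1-\epsilon)\kappa+\epsilon\,\alpha\nu\gamma .$$

(c) *If $\mu$ is good, then $1\preceq\mu$. If $\mu$ is bad, then $\mu\preceq1$.*

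(d) *If $\mu\preceq\nu$, $\mu$ is good and $\nu\ne1$, then $\nu$ is good.*

(e) *The good blocks form a convex set, as do the bad blocks. A least letter is bad and a greatest letter is good.*

PROOF. If (a) fails, there are $\zeta_1,\zeta_2$ with $\mu\zeta_1$ and $\nu\zeta_2$ good, and $\nu\zeta_1$ and $\mu\zeta_2$ bad. By Lemma 2, $(\mu\zeta_1)(\nu\zeta_2)$ is good and $(\zeta_1\nu)(\zeta_2\mu)$ is bad. These blocks are rotations of each other, a contradiction.

For (b), repeat the block $[(1-\epsilon)\kappa+\epsilon\alpha\mu\gamma]\zeta$ and cut the output just before each use of $\mu$. This shows that its long run law is that of $\mu\zeta'$, where

$$\zeta'=\gamma\zeta\Big[\sum_{k\ge0}\epsilon(1-\epsilon)^k(\kappa\zeta)^k\Big]\alpha .$$

The same $\zeta'$ serves for $\nu$, which proves (b).

Part (c) follows from Lemma 2. Under the hypotheses of (d), the blocks $\mu\mu$, $\nu\mu$, $\mu\nu$, $\nu\nu$ and $\nu$ are successively seen to be good.

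By (a) and (b), a mixture of two blocks lies between them, so convexity follows from (d). If a least letter were good, all mixtures of letters would be good. Every irreducible chain would then be good by Lemma 2, contrary to assumption. The argument for a greatest letter is the same. ∎

We shall use Lemma 3 freely. For a finite block $\mu$, let $K_\theta(\mu)$ denote $K_\theta$ of the weight of a word drawn from $\mu$. Say that $(\theta,w)$ *decides the finite blocks* if such a block is good when $K_\theta(\mu)>0$ and bad when $K_\theta(\mu)<0$. A *full lottery* is a law on single letters that gives positive probability to each letter.

LEMMA 4. *If some full lottery is good and some full lottery is bad, then the finite blocks are decided by a pair $(\theta,w)$ in which $\theta$ is finite and $w$ takes both signs.*

PROOF. Let $\Delta_n$ be the simplex of laws on the nonempty words of length at most $n$. Its good and bad parts are convex. Both meet the relative interior of $\Delta_n$, because for a full lottery $\alpha$ the block $n^{-1}(\alpha+\cdots+\alpha^n)$ is good or bad with $\alpha$. By the separation theorem there is a nonzero function

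$$L_n(\mu)=\sum_u\mu(u)L_n(u)$$

that is nonnegative on the good part and nonpositive on the bad part. Put $L_n(1)=0$.

Since both parts meet the interior, $L_n$ takes both signs and vanishes at an interior point. Since the two parts cover $\Delta_n$, a block is good if $L_n>0$ there and bad if $L_n<0$. Consequently any affine function on $\Delta_n$ that is nonnegative on the good part and nonpositive on the bad part vanishes where $L_n$ does, and is a nonnegative multiple of $L_n$.

We claim that, for words $u,v$ and $m\ge1$ with $|u|+|v|+m\le n$, there is $\lambda\ge0$ such that

$$L_n(uzv)-L_n(uv)=\lambda L_m(z)\quad\text{for all words } z \text{ with } |z|\le m.\tag{3}$$

If $uv$ is empty, this follows from the preceding paragraph. Otherwise take an interior point $\kappa_0$ with $L_n(\kappa_0)=0$, and put $\epsilon=\kappa_0(uv)/2$. Let $\kappa$ be near $\kappa_0$ with $L_n(\kappa)>0$, and let $\mu\in\Delta_m$ be good. Since $1\preceq\mu$, we have

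$$\kappa\preceq\kappa+\epsilon(u\mu v-uv).$$

The block on the right is therefore good. Applying $L_n$ and letting $\kappa\to\kappa_0$ gives $L_n(u\mu v)-L_n(uv)\ge0$. For bad $\mu$ we obtain the reverse inequality in the same way. This proves (3).

Next we show that, for $n\ge2$, the restriction of $L_n$ to $\Delta_{n-1}$ is a positive multiple of $L_{n-1}$. Otherwise $L_n$ vanishes on all words shorter than $n$. Then (3) gives $L_n(uev)=\lambda(u,v)L_1(e)$ for letters $e$ and $|uv|=n-1$, with $\lambda(u,v)\ge0$. Take a word of length $n$ on which $L_n\ne0$. Change its first letter to one with $L_1>0$; the value of $L_n$ becomes positive. Then change its last letter to one with $L_1<0$; the value becomes negative. But the first letter forces this value to be nonnegative, a contradiction.

After rescaling, the $L_n$ are therefore restrictions of one function $L$ on all words. By (3), for each letter $e$ there are $t(e),t'(e)\ge0$ such that

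$$L(ez)=L(e)+t(e)L(z),\qquad L(ze)=L(e)+t'(e)L(z)\tag{4}$$

for all words $z$. The constants do not depend on the bound on $|z|$, since single letters $z$ already determine them. Computing $L(ee')$ in both ways gives

$$[t(e)-1]L(e')=[t'(e')-1]L(e).$$

Fixing $e'$ with $L(e')\ne0$, we see that $t(e)=1+\theta L(e)$ for a real constant $\theta$.

If $\theta=0$, put $w(e)=L(e)$. Then (4) gives $L(z)=w(z)$ for every word. If $\theta\ne0$, put $w(e)=\theta^{-1}\log t(e)$. By (4), $1+\theta L(ez)=t(e)[1+\theta L(z)]$, so

$$L(z)=\theta^{-1}[\exp(\theta w(z))-1].$$

In either case $L(\mu)$ has the sign of $K_\theta(\mu)$, and $w(e)$ has the sign of $L(e)$. ∎

The alternative between a sum and a product that follows from (4) is the one familiar in multiattribute utility theory [15]. The next proof uses Hölder's argument [10] for Archimedean orders.

LEMMA 5. *If every full lottery is good, then the finite blocks are decided by a pair $(\infty,w)$ in which some letter has positive weight.*

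PROOF. Let $b$ be a least letter and $c$ a greatest letter. For $0<\epsilon<1$ the block $\eta_1=\epsilon c+(1-\epsilon)b$ lies above a full lottery and so is good. Put $\eta_{k+1}=\epsilon c+(1-\epsilon)b\eta_k$. By induction $1\preceq\eta_k$ and $\eta_1\preceq\eta_{k+1}$, so every $\eta_k$ is good. Since $b\preceq1$,

$$\eta_k=\sum_{j<k}\epsilon(1-\epsilon)^jb^jc+(1-\epsilon)^kb^k\ \preceq\ \delta c+(1-\delta)b^k,$$

where $\delta=1-(1-\epsilon)^k$. Thus $\delta c+(1-\delta)b^k$ is good for all $k\ge1$ and $0<\delta<1$.

Suppose a finite block $\mu$ gives positive probability to a word $u$ with $c\preceq u^n$. Every word of length at most $k$ lies above $b^k$. Hence $\mu^n$ lies above some $\delta c+(1-\delta)b^k$, and $\mu$ is good. Also, a mixture of bad words is bad. It therefore suffices to find weights with $w(c)=1$ such that, for all words $u$,

$$w(u)>0\ \text{ implies }\ c\preceq u^n\text{ for some }n;\qquad w(u)<0\ \text{ implies that }u\text{ is bad}.\tag{5}$$

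Call a letter $e$ *fatal* if $ec^p$ is bad for all $p\ge0$, and give such letters the weight $-\infty$. A word containing a fatal letter $e$ has a rotation $ev\preceq ec^{|v|}$, so it is bad, as (5) requires. From now on consider only words without fatal letters. The letter $c$ is not fatal. Let $d$ be a least letter that is not fatal.

Suppose first that $cd^m$ is good for all $m$. A word containing $c$ has a rotation $cv\succeq cd^{|v|}$, so it is good. If $u$ contains $c$, then $u^3=vcv'$ where both $v$ and $v'$ contain $c$. Hence $c\preceq u^3$. Thus (5) holds with $w(c)=1$ and weight $0$ for the other letters that are not fatal.

Suppose now that $cd^m$ is bad for some $m$. Then $m\ge1$ and $d$ is bad. Choose $p$ with $dc^p$ good, so that $cd^m\preceq1\preceq dc^p$. A word $u$ of length $j\ge1$ satisfies $d^j\preceq u\preceq c^j$. Deleting inner factors $dc^p$ or $cd^m$ one at a time, we obtain

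$$uc^{pj}\succeq dc^p,\qquad ud^k\preceq cd^m\quad(k\ge mj).$$

Thus $uc^k$ is good for all large $k$, while $ud^k$ and $d^ku$ are bad for all large $k$.

For a bad word $u$, let $\psi(u)\ge1$ be the least $k$ for which $uc^k$ is good. The function $\psi$ is nonincreasing for $\preceq$. Let $u,v$ be bad, with $\psi(u)=i$ and $\psi(v)=j$. Then $(c^iu)(vc^j)$ is good and $(c^{i-1}u)(vc^{j-1})$ is bad. By rotation,

$$\psi(u)+\psi(v)-1\le\psi(uv)\le\psi(u)+\psi(v).\tag{6}$$

Hence $\Psi(u)=\lim_n\psi(u^n)/n$ exists, is nonincreasing, and lies in $[\psi(u)-1,\psi(u)]$. Since $uv$ and $vu$ are comparable, successive interchanges of adjacent factors show that $(uv)^n$ lies between $u^nv^n$ and $v^nu^n$. Together with (6), this gives

$$\Psi(uv)=\Psi(u)+\Psi(v)\quad\text{for bad words }u,v.\tag{7}$$

For an arbitrary word define $w(u)=\Psi(d^k)-\Psi(ud^k)$, with $k$ large. By (7) this does not depend on $k$. It is nondecreasing for $\preceq$, and $w(1)=0$. Splitting $d^kud^k$ in the two possible ways in (7) shows that also $w(u)=\Psi(d^k)-\Psi(d^ku)$. Therefore

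$$2\Psi(d^k)-w(uv)=\Psi(d^kuvd^k)=\Psi(d^ku)+\Psi(vd^k)=2\Psi(d^k)-w(u)-w(v).$$

So $w$ is additive. For large $k$ we have $\psi(d^kc^j)=\psi(d^k)-j$. Thus $|w(c^j)-j|\le1$ for every $j$, and $w(c)=1$.

If $w(u)<0$, then $1\preceq u$ fails, so $u$ is bad. If $w(u)>0$, then $w(u^n)>w(c)$ for large $n$, so $c\preceq u^n$ by Lemma 3(a). This proves (5). ∎

LEMMA 6. *If $(\theta,w)$ decides the finite blocks, then every $P\in\mathcal E$ with $x_\theta(w,P)>0$ is good, and every $P$ with $x_\theta(w,P)<0$ is bad.*

PROOF. Interchanging good and bad replaces $(\theta,w)$ by $(-\theta,-w)$, so we may assume $\theta\ge0$. Take an irreducible chain with long run law $P$.

Suppose $x_\theta<0$, or $\theta=0$ and $x_0>0$. For large $N$, the value of $K_\theta(W_N)$ has the sign of $x_\theta$ from every initial state. For $0<\theta<\infty$ this holds because $T^N\to0$, and for $\theta=\infty$ because all cycles have negative weight. Group the transitions $N$ at a time and apply Lemma 2 to a recurrent class of the resulting word chain. Its long run law is $P$, so the assertion follows.

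There remains the case $\theta>0$, $x_\theta>0$. Weights $-\infty$ may now prevent the same argument from working at some states. Let $m$ be the number of states. Let $p\in(0,1]$ be a lower bound for the probability of reaching any given state from any other within $m$ transitions. If $\theta<\infty$, then $\rho(T)>1$, and we can choose $s$ and $N$ with $p(T^N)_{ss}>1$. If $\theta=\infty$, choose a cycle of positive weight, let $N$ be its length, and let $s$ be a state on it.

Form a word chain $M_1$ as follows. From $s$, make $N$ transitions of the original chain. From any other state, continue until $s$ is reached or $m$ transitions have been made. Then $M_1$ has a single recurrent class, with long run law $P$.

Let $b$ be a least letter. Form $M_2$ by replacing each word $u$ emitted from a state other than $s$ by $b^m$; note that $b^m\preceq u$. If $M_2$ is good, so is $M_1$. To see this, make the replacements one at a time. A transition outside the recurrent class has no effect on the long run law. For a transition inside it, the law changes from that of $u\zeta$ to that of $b^m\zeta\preceq u\zeta$, where $\zeta$ is the block emitted between successive uses of the transition.

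Finally, form $M_3$ by emitting $b^m$ on arrival at a state other than $s$, rather than on departure. A move from such a state to $s$ then emits nothing, and we merge it with the following transition from $s$. Started at $s$, the word chains $M_2$ and $M_3$ have the same output. From every state, $M_3$ behaves with probability at least $p$ as it does from $s$, and the words that lead from $s$ back to $s$ have not been changed. By the choice of $s$ and $N$, it has a single recurrent class and each of its steps has $K_\theta>0$. It is good by Lemma 2, and hence so is $P$. ∎

The principal theorem follows from these lemmas.

THEOREM 3. *Let $C$ be finite, and consider an admissible goal for which some laws are good and some are bad. There are $\theta\in[-\infty,\infty]$ and weights $w$ such that, for all $P\in\mathcal E$,*

$$x_\theta(w,P)>0\ \text{ implies that }P\text{ is good},\qquad x_\theta(w,P)<0\ \text{ implies that }P\text{ is bad}.$$

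*They can be chosen as follows.*

(a) *If there are both good and bad full lotteries, then $\theta$ is finite and $w$ takes both signs.*

(b) *If all full lotteries are good, then $\theta=\infty$ and some weight is positive.*

(c) *If all full lotteries are bad, then $\theta=-\infty$ and some weight is negative.*

PROOF. Parts (a) and (b) follow from Lemmas 4, 5 and 6. Part (c) follows from (b) on interchanging good and bad. ∎

Rescaling the weights reduces $\theta$ to one of $-\infty,-1,0,1,\infty$. The same five types occur in Fritz's study [7] of commutative preordered semirings, and the functions $K_\theta$ underlie the monotone additive statistics of Mu, Pomatto, Strack and Tamuz [18]. Commutativity or additivity is a hypothesis in those works. In Theorem 3 the existence of additive weights is a conclusion.

EXAMPLE 1. *Goals that differ only in their ties.* Take real weights $w,w'$, with $w$ taking both signs. Call $P$ good if $(x_0(w,P),x_0(w',P))$ is lexicographically positive. Each instance of (1) involves finitely many laws, so it follows from Corollary 1 applied to $w+\epsilon w'$ with $\epsilon$ small. The pair $(0,w)$ serves in Theorem 3 for every $w'$. Thus the pair need not determine the goal on laws of zero gain.

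EXAMPLE 2. *A goal for which stationary policies suffice in maximizing only.* Let $C=\{0,1\}$, and call $P$ good if the frequency of the letter $1$ lies outside $[\frac14,\frac34]$. The right inequality in (1) holds by Corollary 1. There are good and bad full lotteries, yet both constant sequences are good. The conclusion of part (a) therefore fails, so both inequalities in (1) are needed.

**4. Two cases in which the answer is exact.** Call a real valued criterion *continuous* if, for each finite set of states, it is a continuous function of the probabilities $q(c,s'\mid s)$ on the set of irreducible chains. The next theorem describes such criteria by an implicit equation, as Dekel [6] did for preferences over single lotteries.

THEOREM 4. *Let $C$ be finite. A continuous criterion $\Phi$ is admissible if and only if, for each $g$ with $\inf\Phi<g<\sup\Phi$, there are a finite $\theta_g$ and weights $w_g$ such that, for all $P\in\mathcal E$,*

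$$\Phi(P)>g\quad\text{if and only if}\quad x_{\theta_g}(w_g,P)>0.\tag{8}$$

PROOF. Suppose (8) holds. If either inequality in (1) failed, a number $g$ strictly between its two sides would give a contradiction to Corollary 1.

Conversely, let $\Phi$ be admissible. Apply (1) to the model with one state whose actions emit the individual letters. This shows that $\Phi$ attains its extreme values at constant sequences. By continuity, the goal $\{\Phi>g\}$ has both good and bad full lotteries. Take $(\theta,w)$ from Theorem 3(a). It remains to show that $x_\theta(w,P)=0$ implies $\Phi(P)\le g$.

Let $b$ be a letter of least weight, so that $w(b)<0$. In an irreducible chain with long run law $P$, replace each outcome by $b$ independently with probability $\delta\in(0,1)$. If $\theta=0$, the gain becomes $\delta w(b)<0$. Otherwise $\rho(T)=1$, and $T$ is replaced by

$$T_\delta=(1-\delta)T+\delta e^{\theta w(b)}Q,$$

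where $Q$ is the transition matrix of the states. Since $e^{\theta w(b)}\ne1$, we have $T_\delta\ne T$.

If $\theta<0$, then $T_\delta\ge T$ and $T_\delta$ is irreducible, so $\rho(T_\delta)>1$. If $\theta>0$, then $T_\delta\le T$, and either $T$ is irreducible, or $w(b)=-\infty$ and $T_\delta=(1-\delta)T$. In both events $\rho(T_\delta)<1$. Thus the altered chain always has negative $\theta$-gain, and so has $\Phi\le g$. Let $\delta\to0$. ∎

Now let the outcomes be real incomes, as in [20]. A criterion is then defined on all irreducible chains with real outcomes. Call it admissible if its restriction to each finite set of incomes is admissible. Write $x_\theta(P)$ for the $\theta$-gain when each income is its own weight. The following result needs no continuity or monotonicity.

THEOREM 5. *Let $\Phi$ be a real valued criterion for real incomes. Suppose that $\Phi$ is the average income on every deterministic cycle, and that adding a constant to all incomes adds that constant to $\Phi$. Then $\Phi$ is admissible if and only if $\Phi=x_\theta$ for some $\theta\in[-\infty,\infty]$.*

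PROOF. Sufficiency is Corollary 1. For necessity, apply Theorem 3 to the goal $\{\Phi>0\}$ on a finite set $C$ of incomes containing $-1$ and $1$. On the deterministic cycle that repeats a word $u$, the $\theta$-gain is $w(u)/|u|$. So the weight of a word and its total income never have strictly opposite signs.

No weight is infinite, since appending many incomes $1$ or $-1$ can give the total either sign. By homogeneity and continuity, the linear functions $\sum_c n_cw(c)$ and $\sum_c n_cc$ never have strictly opposite signs on the nonnegative orthant. The zero set of the second meets the interior of the orthant, and $w\ne0$. Hence $w(c)=\lambda c$ with $\lambda>0$. Replacing $\theta$ by $\lambda\theta$, we may take $w(c)=c$.

Consider independent incomes equal to $1$ with probability $p\in(0,1)$ and to $-1$ otherwise. Their $\theta$-gain has the sign of $p-(1+e^\theta)^{-1}$, also when $\theta$ is infinite. These laws therefore determine $\theta$, which is thus the same for all $C$.

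For any $P$ and real $g$, subtract $g$ from all incomes. We find that $x_\theta(P)>g$ implies $\Phi(P)>g$, and that $x_\theta(P)<g$ implies $\Phi(P)\le g$. Hence $\Phi=x_\theta$. ∎

COROLLARY 2. *The ordinary gain is the only admissible criterion that satisfies the hypotheses of Theorem 5 and changes sign when all incomes change sign.*

PROOF. The added condition says that $x_\theta=x_{-\theta}$, which forces $\theta=0$. ∎

**5. Criteria given by arbitrary payoffs.** So far a criterion has depended only on the long run law. Now let $\varphi$ be any bounded Borel function of the sequence of outcomes. The first step of the next proof parallels Kozachinskiy's result [16] for continuous payoffs.

THEOREM 6. *Let $C$ be finite. Suppose that every model has a stationary policy that maximizes $E\varphi$ from all initial states, and one that minimizes it from all initial states. Then there are real numbers $r(c)$ and $\beta(c)\in[0,1]$, with $r=0$ on $C_0=\{c:\beta(c)=1\}$, and an admissible criterion $\Phi$ for outcomes in $C_0$, such that under every finite memory policy*

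$$E\varphi=E\Big[\sum_{n\ge1}\beta(c_1)\cdots\beta(c_{n-1})\,r(c_n)+\Phi(R)\prod_{n\ge1}\beta(c_n)\Big].\tag{9}$$

*Here $R$ is the recurrent class that is entered, and the last term is zero if $R$ emits a letter outside $C_0$. Each nonconstant goal $\{\Phi>g\}$ has the form described in Theorem 3.*

PROOF. Let $\mathcal H$ be the set of laws of the outcomes of finite chains started from a state. This set is convex, since a new initial state can be given a mixture of the transition laws of other states. For $H\in\mathcal H$ put $J(H)=\int\varphi\,dH$, and let $cH$ be the law obtained by placing the letter $c$ in front. If $J$ is constant, take $\beta=1$, $r=0$ and $\Phi=J$. Assume that $J$ is not constant.

Consider a model in which a state $s$ offers a single choice between $H$ and $H'$, while another state emits $c$ and moves to $s$. One stationary policy is maximizing from both states. Hence $J(H)>J(H')$ implies $J(cH)\ge J(cH')$. The convex set of points $(J(H),J(cH))$ in the plane therefore has no interior, and lies on a line of finite nonnegative slope:

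$$J(cH)=r(c)+\beta(c)J(H).\tag{10}$$

Iterating (10) and using the boundedness of $J$, we find that $\beta(c)\le1$, and that $r(c)=0$ if $\beta(c)=1$.

In a finite chain, let $J_s$ be the expected payoff from $s$. By (10),

$$J_s=\sum_{c,s'}q(c,s'\mid s)[r(c)+\beta(c)J_{s'}].\tag{11}$$

On a recurrent class that emits only letters of $C_0$, (11) shows that $J_s$ is constant. The constant is the value of $J$ at the long run law of the class, and we define $\Phi$ to be this value. In any other recurrent class the product of the $\beta(c_n)$ tends to zero almost surely. Since $|r(c)|$ is at most a constant times $1-\beta(c)$, the series in (9) converges absolutely, with a uniform bound. Iterating (11) and using bounded convergence gives (9).

Finally, take a model with outcomes in $C_0$. A finite memory policy started in a recurrent class with long run law $P$ has expected payoff $\Phi(P)$. By (9), the expected payoff of a stationary policy is an average of values of $\Phi$ at basic classes. Comparison with the maximizing and minimizing policies gives (1). So $\Phi$ is admissible and Theorem 3 applies. ∎

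The hypothesis of Theorem 6 holds in particular if both players have stationary optimal strategies in every finite stochastic game of perfect information with payoff $\varphi$, the outcomes being drawn as in Section 2. Under stationary strategies, such a payoff is thus a discounted sum plus a long run term whose levels are decided, apart from ties, by $\theta$-gains. Example 1 shows that a second gain can separate laws that tie in the first. We do not know a description of all admissible ways of separating them.
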